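# Rigidity and Query Lower Bounds for Bregman Inverse Strongly Monotone Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ali and Alasan recently proposed an inertial algorithm for problems involving common zeros of sums $B+M$, where $B$ is Bregman inverse strongly monotone with respect to a function $f$ and $M$ is maximal monotone. Under their assumptions on $f$, in a reflexive Banach space of dimension at least two, we prove that the part of their algorithm which treats these sums always converges to a solution if and only if $f$ is quadratic. Their convergence theorem therefore fails for every other such $f$.

We then bound what any method can achieve in $\mathbb R^d$. Finding a point with residual at most $\varepsilon$ in a given convex set that contains a zero requires, in the worst case, $\Omega(\varepsilon^{-\nu})$ evaluations of $B$, even with randomization. Here $\nu$, assumed positive, is a rank computed from two Hessians of $f$. It equals $d-1$ for the usual Bregman functions of $\ell_p^d$, $1<p<\infty$, $p\ne2$. The bound is attained up to a logarithm for separable $C^2$ functions with Hessian bounded above and away from zero. Finally, when $\nu\ge2$, the algorithm can fail for a single inclusion in which $B$ is also strongly monotone relative to $f$.

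*2020 Mathematics Subject Classification.* 47H05, 47J25, 68Q17.

*Key words and phrases.* Bregman inverse strongly monotone operator, Maximal monotone operator, Forward-backward splitting, Query complexity.

## 1. Introduction

Let $X\neq\{0\}$ be a real reflexive Banach space with dual $X^*$. We call $f:X\to\mathbb R$ *admissible* if it satisfies the assumptions of [1]: it is Legendre and strongly coercive, and on bounded sets it is bounded, uniformly Fréchet differentiable and totally convex. We call it *quadratic* if $\nabla f$ is affine. Its Bregman distance is
$$D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
For $B:X\to X^*$, put $B^f=\nabla f^*\circ(\nabla f-B)$. Following Butnariu and Kassay [7], $B$ is *Bregman inverse strongly monotone* (BISM) if
$$\langle Bx-By,\;B^fx-B^fy\rangle\ge0,\qquad\forall x,y\in X.\tag{1.1}$$
Given also a maximal monotone operator $M$, consider the inclusion
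$$0\in Bx+Mx.\tag{1.2}$$
Its solutions are the fixed points of the forward-backward mapping
$$R=Res^f_M\circ B^f,\qquad Res^f_M=(\nabla f+M)^{-1}\circ\nabla f .$$

In a Hilbert space with $f=\frac12\|\cdot\|^2$, the mapping $R$ is nonexpansive and its theory is classical [3]. In a fixed finite dimension, cutting methods then give approximate fixed points after $O(\log(1/\varepsilon))$ evaluations [11].

Methods for (1.2) in reflexive spaces were proposed by Tuyen, Promkam and Sunthrayuth [15] and by Tang et al. [14]. Ali and Alasan [1] combined finitely many such inclusions with equilibrium and fixed point problems. Their Theorem 3.4 asserts strong convergence for every admissible $f$. Its proof uses the inequality
$$D_f(q,Rx)\le D_f(q,x),\qquad\forall x\in X,\ q\in(B+M)^{-1}(0),\tag{1.3}$$
which comes from [1, Lemma 2.7] and is attributed there to [15].

Bùi and Combettes [6] proved convergence of Bregman forward-backward splitting under a different condition linking the operators to $D_f$. On the negative side, Bolte and Pauwels [5] built a particular Legendre function on a square for which mirror descent does not converge.

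The purpose of this paper is to find how far a theorem of the kind stated in [1] can go when $f$ is prescribed. We prove the following.

1. Inequality (1.3), and convergence of the inclusion part of the algorithm of [1], hold for all data exactly when $\dim X=1$ or $f$ is quadratic (Theorem 3.3).
2. In $\mathbb R^d$, every method for finding an approximate zero in a given convex set needs $\Omega(\varepsilon^{-\nu(f)})$ evaluations of $B$, whenever the rank $\nu(f)$ of Definition 2.6 is positive (Theorem 3.6). The exponent is exact for separable $C^2$ functions with two-sided Hessian bounds (Corollary 3.8).
3. If $\nu(f)\ge2$, assuming in addition that $B$ is strongly monotone relative to $f$ does not restore convergence (Theorem 4.1).

To our knowledge, neither the characterization nor these complexity bounds have appeared in the literature.

## 2. Preliminaries

Throughout, $f$ is admissible and $N_C$ is the normal cone operator of $C$. In $\mathbb R^d$, $|\cdot|$ is the Euclidean norm and $P_C$ is the Euclidean projection. For $u\in X^*$, define
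$$\tau_u(x)=\nabla f^*(\nabla f(x)-u),$$
so that $B^fx=\tau_{Bx}(x)$.

**Lemma 2.1** (see [2, 16]). *The mapping $\nabla f:X\to X^*$ is a norm homeomorphism with inverse $\nabla f^*$. For every maximal monotone $G$, the resolvent $Res^f_G$ is single-valued and defined on all of $X$.*

The next lemma is the usual extension argument for resolvents; compare [4].

**Lemma 2.2.** *If $E\subset X$ is nonempty and $b:E\to X^*$ satisfies (1.1) on $E$, then $b$ extends to a BISM operator on $X$.*

*Proof.* Extend the monotone set $\{(\tau_{bx}(x),bx):x\in E\}$ to the graph of a maximal monotone operator $G$. Put $T=Res^f_G$ and $B=\nabla f-\nabla f\circ T$. Then $B^f=T$ and $Bx\in G(Tx)$, so $B$ is BISM. For $x\in E$ we have $\nabla f(x)\in(\nabla f+G)(\tau_{bx}(x))$. Hence $Tx=\tau_{bx}(x)$ and $Bx=bx$. □

**Lemma 2.3** ([13]). *Let $a_n\ge0$, $\mu_n\in(0,1)$, $\sum\mu_n=\infty$ and $a_{n+1}\le(1-\mu_n)a_n+\mu_nb_n$. Suppose that $\limsup_k b_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

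**Lemma 2.4** ([9]). *A half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e<2/3$ of its volume.*

**Lemma 2.5** ([8], improving [10]). *For each $k\ge2$ there are $\Lambda,c>0$ with the following property for all small $\varepsilon$. A deterministic method that finds $x$ with $|Sx-x|\le\varepsilon$ for every $\Lambda$-Lipschitz mapping $S:[0,1]^k\to[0,1]^k$ needs at least $c\varepsilon^{-(k-1)}$ evaluations of $S$ in the worst case.*

**Definition 2.6.** Let $X=\mathbb R^d$. A point $x$ is *regular* if $f$ is $C^2$ near $x$ and $\nabla^2f(x)$ is positive definite. Put
$$\nu(f)=\max_{x,y\ \mathrm{regular}}\ \min_{\lambda\in\mathbb R}\ \operatorname{rank}\big(\nabla^2f(x)-\lambda\nabla^2f(y)\big),$$
with $\nu(f)=0$ if there is no regular point. Thus $0\le\nu(f)\le d-1$.

**Definition 2.7.** Let $X=\mathbb R^d$. A method has full knowledge of $f$, of a maximal monotone $M$, and of a compact convex set $C$ of diameter at most $1$. It may evaluate an unknown BISM operator $B$ at adaptively chosen points of $\mathbb R^d$, and all other computation is free. Whenever $C\cap(B+M)^{-1}(0)\ne\emptyset$, it must return, with probability at least $1/2$, a point
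$$x\in C\quad\text{with}\quad|x-Rx|\le\varepsilon .$$
We denote by $Q_f(\varepsilon)$ the least number of evaluations that suffices for all such $C$, $M$ and $B$.

The set $C\cap(B+M)^{-1}(0)$ is the solution set considered in [1] when there is one inclusion, the bifunction is zero and the demigeneralized mapping is the identity.

## 3. Main Results

Let $B_s$ be BISM and $M_s$ maximal monotone for $s=1,\dots,N$. Put $R_s=Res^f_{M_s}\circ B_s^f$ and $\Omega=\bigcap_s(B_s+M_s)^{-1}(0)$. For $v,x_0,x_1\in X$, consider
$$
\begin{cases}
\nabla f(\theta_n)=(1-\sigma_n)\nabla f(x_n)+\sigma_n\nabla f(x_{n-1}),\\[2pt]
\nabla f(r_n)=\delta_{n,0}\nabla f(\theta_n)+\sum_{s=1}^N\delta_{n,s}\nabla f(R_s\theta_n),\\[2pt]
\nabla f(x_{n+1})=\mu_n\nabla f(v)+(1-\mu_n)\nabla f(r_n),
\end{cases}\tag{3.1}
$$
under the conditions

- (C1) $\mu_n\in(0,1)$, $\mu_n\to0$ and $\sum\mu_n=\infty$;
- (C2) $\delta_{n,s}\ge\gamma>0$ for $0\le s\le N$, and $\sum_{s=0}^N\delta_{n,s}=1$;
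- (C3) $\sigma_n\in[0,1]$ and $\sigma_n=o(\mu_n)$.

**Remark 3.1.** In the algorithm of [1], take $C=X$, $g_i=0$, $S_j=I$ and $\lambda=1$. Then $y_n^i=\bar u_n=z_n=\theta_n$. With $\beta_n=\gamma_n=\eta_n=\delta_{n,0}/3$, that algorithm becomes (3.1). If $\Omega\ne\emptyset$, all hypotheses of [1, Theorem 3.4] are satisfied.

**Lemma 3.2.** *Let $\dim X\ge2$. If $\tau_u(x)-\tau_u(y)$ is a scalar multiple of $x-y$ for all $u,x,y$, then $f$ is quadratic.*

*Proof.* We use the classical description of dilations. Fix $u$ and write $\tau_u(x)-\tau_u(0)=\lambda(x)x$ for $x\neq0$. The hypothesis gives $\lambda(x)=\lambda(y)$ whenever $x,y$ are linearly independent. Hence $\lambda$ is constant.

If $\lambda\ne1$, then $\tau_u$ has a fixed point. This forces $u=0$ and $\tau_u=I$, a contradiction. So $\tau_u$ is a translation, that is,
$$\nabla f^*(\xi-u)-\nabla f^*(\xi)=\nabla f^*(-u)-\nabla f^*(0),\qquad\forall\xi,u\in X^*.$$
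Thus $\nabla f^*-\nabla f^*(0)$ is additive and continuous, hence linear. □

**Theorem 3.3.** *For an admissible $f$, the following are equivalent.*

- (a) *$\dim X=1$ or $f$ is quadratic.*
- (b) *Every BISM operator on $X$ is monotone.*
- (c) *$(B+M)^{-1}(0)$ is convex for every BISM $B$ and maximal monotone $M$.*
- (d) *Inequality (1.3) holds for all such $B$ and $M$.*
- (e) *Whenever $\Omega\ne\emptyset$ and (C1)–(C3) hold, every sequence generated by (3.1) converges strongly to a point of $\Omega$.*

*If (a) fails, then for each $\gamma\in(0,1/3]$ there are two inclusions with $\Omega=\{q\}$ and a set $W$ with nonempty interior having the following property. For all $v,x_0,x_1\in W$ and all parameters satisfying (C1)–(C3) with this $\gamma$, the point $q$ is not a weak cluster point of $\{x_n\}$.*

*Proof.* **Step 1: (a) implies (b), (c) and (d).** If $f$ is quadratic, the linear part $K$ of $\nabla f^*$ is a positive symmetric isomorphism. Then $(\xi,\zeta)=\langle\xi,K\zeta\rangle$ defines an equivalent Hilbert norm $|\cdot|$ on $X^*$. If $X=\mathbb R$, use the ordinary product. In both cases $\langle w,\nabla f^*(\xi)-\nabla f^*(\zeta)\rangle$ has the sign of $(w,\xi-\zeta)$.

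It follows that $\tilde B=B\circ\nabla f^*$ is firmly nonexpansive and $\tilde M=M\circ\nabla f^*$ is monotone. This gives (b), and shows that
$$\tilde R=\nabla f\circ R\circ\nabla f^*=(I+\tilde M)^{-1}(I-\tilde B)$$
is nonexpansive. Its fixed point set is convex, and $\nabla f^*$ preserves convex sets in both cases. Hence (c) holds.

For quadratic $f$, (d) follows from $D_f(q,x)=\frac12|\nabla f(x)-\nabla f(q)|^2$. On the line, $\tilde R$ is also nondecreasing, so $Rx$ lies between $q$ and $x$. This again gives (d).

**Step 2: (a) implies (e).** This is the standard argument for Halpern's iteration. Put $\xi_n=\nabla f(x_n)$, $w=\nabla f(v)$ and $V_n=\delta_{n,0}I+\sum_{s\ge1}\delta_{n,s}\tilde R_s$. Let $\pi$ be the projection of $w$ onto the closed convex set $\nabla f(\Omega)$, and define
$$\zeta_1=\xi_1,\qquad\zeta_{n+1}=\mu_nw+(1-\mu_n)V_n\zeta_n.$$
Each $V_n$ is nonexpansive and fixes $\pi$, so $\{\xi_n\}$ and $\{\zeta_n\}$ are bounded. By (C3),
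$$|\xi_{n+1}-\zeta_{n+1}|\le(1-\mu_n)|\xi_n-\zeta_n|+o(\mu_n),$$
so $\xi_n-\zeta_n\to0$ by Lemma 2.3. The numbers $a_n=|\zeta_n-\pi|^2$ satisfy
$$a_{n+1}\le a_n+\mu_n|w-\pi|^2-(1-\mu_n)\gamma^2\sum_{s=1}^N|\zeta_n-\tilde R_s\zeta_n|^2,$$
$$a_{n+1}\le(1-\mu_n)a_n+2\mu_n(w-\pi,\zeta_{n+1}-\pi).$$
Consider a subsequence along which $\liminf(a_{n+1}-a_n)\ge0$. Along it, the first inequality gives $\zeta_n-\tilde R_s\zeta_n\to0$, and hence $\zeta_{n+1}-\zeta_n\to0$. By the demiclosedness principle its weak cluster points lie in $\nabla f(\Omega)$, so $\limsup(w-\pi,\zeta_{n+1}-\pi)\le0$ along it. Lemma 2.3 gives $\zeta_n\to\pi$, and therefore $x_n\to\nabla f^*(\pi)\in\Omega$.

**Step 3: if (a) fails, so do (b), (c) and (d).** By Lemma 3.2, there are $u,q,z$ such that $h=z-q$ and $\tau_u(z)-\tau_u(q)$ are linearly independent. Choose $w\in X^*$ that is negative on the first vector and positive on the second. After multiplying $w$ by a small positive number, we have
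$$\langle w,h\rangle<0<\langle w,\tau_{u+w}(z)-\tau_u(q)\rangle .$$
Let $W=\{x:\|\nabla f(x)-\nabla f(z)\|\le r\}$. Take $r>0$ so small that $r\|h\|\le-\langle w,h\rangle$ and
$$\|x-z\|\le\tfrac12\|h\|,\qquad\langle w,\tau_{u+w}(x)-\tau_u(q)\rangle>0,\qquad\forall x\in W.\tag{3.2}$$
By Lemma 2.2, there is a BISM operator $B_1$ with $B_1q=u$ and $B_1=u+w$ on $W$. It is not monotone, because $\langle B_1z-B_1q,z-q\rangle<0$.

Put $M_1=-u+N_{[q,z]}$. Then $q$ is a zero of $B_1+M_1$. For $x\in W$ we have $\langle\nabla f(x)-\nabla f(z)-w,h\rangle\ge0$, which means that $\nabla f(x)-B_1x\in\nabla f(z)+M_1z$. Thus
$$R_1x=z,\qquad\forall x\in W.\tag{3.3}$$
So $z$ is a zero, while the points $x\in W$ of the open segment $(q,z)$ are not. Hence (c) fails. For such $x$, the three point identity and the monotonicity of $\nabla f$ give
$$D_f(q,R_1x)=D_f(q,z)\ge D_f(q,x)+D_f(x,z)>D_f(q,x).$$
Hence (d) fails.

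**Step 4: the iterates are trapped.** Let $M_2=0$ and $B_2=t(\nabla f-\nabla f(q))$, where $0<t<1$ and $t\|\nabla f(q)-\nabla f(z)\|\le\gamma r$. Then
$$\nabla f(B_2^fx)=(1-t)\nabla f(x)+t\nabla f(q).$$
So $B_2$ is BISM by the monotonicity of $\nabla f$, and $\Omega=\{q\}$. If $\theta_n\in W$, then (3.3) gives
$$\|\nabla f(r_n)-\nabla f(z)\|\le(1-\delta_{n,1})r+t\|\nabla f(q)-\nabla f(z)\|\le r.$$
Since $\nabla f(W)$ is convex, induction shows that every $x_n$ lies in $W$ when $v,x_0,x_1\in W$. By (3.2), $q$ is not a weak cluster point. In particular, (e) fails. □

We now turn to arbitrary methods. For the rest of this section and in Section 4, $X=\mathbb R^d$.

Fix two regular points $q$ and $y$. After an affine change of variables and the subtraction of a linear function from $f$, we may assume that
$$q=0,\qquad\nabla f(0)=0,\qquad\nabla^2f(0)=I.$$
With the corresponding change of the operators, these operations preserve (1.1), monotonicity and (3.1). They alter distances only by bounded factors. Put
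$$u=-\nabla f(y),\qquad K=\nabla^2f(y)^{-1}=\nabla^2f^*(-u).$$
If the pair $q,y$ attains $\nu(f)$, every eigenspace of $K$ has dimension at most $d-\nu(f)$. For each $k\le\nu(f)$, a generic $k$-dimensional subspace then contains no eigenvector of $K$.

**Lemma 3.4.** *Let $L$ be a subspace containing no eigenvector of $K$, and let $\Pi=I-P_L$. There is a matrix $A=t\Pi+Z$, with $t>0$ and $Z$ skew-symmetric, such that*
$$\|A\|<\tfrac14,\qquad\langle Ah,K(h-Ah)\rangle\ge c_0|h|^2,\quad\forall h\in\mathbb R^d,\tag{3.4}$$
*for some $c_0>0$. If $\dim L=2$, we may also require $P_LZ|_L\ne0$.*

*Proof.* Write matrices in blocks corresponding to the distinct eigenvalues $\kappa_i>0$ of $K$. Define a skew-symmetric matrix $Y$ by
$$Y_{ii}=0,\qquad Y_{ij}=-\frac{\kappa_i+\kappa_j}{\kappa_i-\kappa_j}\,\Pi_{ij}\quad(i\ne j).$$
The $(i,j)$ block of $K(\Pi+Y)+(\Pi+Y)^TK$ is $(\kappa_i+\kappa_j)\Pi_{ij}+(\kappa_i-\kappa_j)Y_{ij}$, which vanishes for $i\ne j$. If $h_i$ are the components of $h$ in the eigenspaces, it follows that
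$$\langle(\Pi+Y)h,Kh\rangle=\sum_i\kappa_i|\Pi h_i|^2.\tag{3.5}$$
This form is positive definite, because no nonzero $h_i$ lies in $L$. It remains so under a small skew-symmetric perturbation of $Y$, which gives $P_LY|_L\ne0$ when required. Now take $A=t(\Pi+Y)$ with $t$ small. □

The next lemma extends $A$ to a global BISM operator that tolerates local perturbations. Because the perturbations are local, evaluations made elsewhere reveal nothing about them.

**Lemma 3.5.** *Let $A$ be any matrix satisfying (3.4). There are $r,\ell\in(0,1)$ and $B_0:\mathbb R^d\to\mathbb R^d$ such that:*

- (i) *$B_0x=u+Ax$ and $\|\nabla^2f(x)\|\le3/2$ for $|x|\le r$;*
- (ii) *$B_0+\Phi$ is BISM for every $\ell$-Lipschitz $\Phi:\mathbb R^d\to\mathbb R^d$ that vanishes for $|x|\ge r$.*

*The numbers $r,\ell$ depend only on $c_0$, $\|K\|$, $\|K^{-1}\|$, and the local moduli of continuity of $\nabla^2f$ at $0$ and of $\nabla^2f^*$ at $-u$.*

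*If $\langle Ah,h\rangle>0$ for all $h\ne0$, we may also arrange, with smaller $r,\ell$ and some $c>0$, that*
$$\langle B_0x-B_0z,x-z\rangle\ge c\,\langle\nabla f(x)-\nabla f(z),x-z\rangle,\qquad\forall x,z.\tag{3.6}$$

*Proof.* Let $\rho,\ell>0$ be small. Using a slowly varying function of $\log|x|$, choose a smooth $\chi:\mathbb R^d\to[0,1]$ and $r=r(\rho,\ell)\in(0,\rho)$ with
$$\chi=1\ \text{ for }|x|\le r,\qquad\chi=0\ \text{ for }|x|\ge\rho,\qquad|x|\,|\nabla\chi(x)|\le\ell.$$
Define
$$B_0x=u+\tfrac14(1-\chi(x))\nabla f(x)+\chi(x)Ax .$$
Then (i) holds. Since (1.1) is preserved under pointwise limits, mollification reduces (ii) to the case of a smooth $\ell$-Lipschitz $\Phi$ vanishing for $|x|\ge\rho$. Put $B=B_0+\Phi$ and $T=B^f$.

Let $A_s=\frac14(1-s)I+sA$. For $|x|<2\rho$, differentiation gives
$$DB(x)=A_{\chi(x)}+o(1),\qquad DT(x)=K(I-A_{\chi(x)})+o(1).$$
The errors tend to zero with $\rho$ and $\ell$, uniformly in $x$ and $\Phi$. The function $s\mapsto\langle A_sh,K(h-A_sh)\rangle$ is concave. It equals $\frac3{16}\langle h,Kh\rangle$ at $s=0$ and is at least $c_0|h|^2$ at $s=1$. Hence, for $\rho,\ell$ small in terms of the stated data,
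$$\langle DB(x)h,DT(x)h\rangle>0,\qquad|x|<2\rho,\ h\ne0.\tag{3.7}$$

Next, $\Psi=B-u-\frac14\nabla f$ vanishes for $|x|\ge\rho$ and satisfies $\|D\Psi\|\le\frac12+o(1)$. We may thus assume that $\Psi\circ\nabla f^*$ is $\frac23$-Lipschitz on $\mathbb R^d$. Since
$$\nabla f\circ T\circ\nabla f^*(\xi)=\tfrac34\xi-u-\Psi(\nabla f^*(\xi)),$$
the contraction principle shows that $T$ is a homeomorphism of $\mathbb R^d$.

Put $G=B\circ T^{-1}$. On the open set $T(\{|x|<2\rho\})$, (3.7) and the inverse function theorem show that $G$ is $C^1$ with $\langle DG\,h,h\rangle\ge0$. On the open set $T(\{|x|>\rho\})$ we have $G=\frac43u+\frac13\nabla f$. So $G$ is monotone on a ball about each point. By subdividing segments, it is monotone on $\mathbb R^d$. This is exactly (1.1) for $B$.

Finally, suppose that $\langle Ah,h\rangle>0$ for $h\ne0$. For small $\rho,\ell$, the form $\langle DB_0(x)h,h\rangle$ is then uniformly positive definite on $|x|<2\rho$. So $B_0-c\nabla f$ is locally monotone everywhere for a small $c\in(0,1/4]$, and (3.6) follows. □

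**Theorem 3.6.**

(i) *If $f$ is admissible on $\mathbb R^d$ and $\nu(f)\ge1$, there is $c>0$ such that $Q_f(\varepsilon)\ge c\,\varepsilon^{-\nu(f)}$ for all small $\varepsilon$.*

(ii) *Let $\phi$ be admissible on $\mathbb R$, with two regular points at which $\phi''$ takes different values. Put $f_d(x)=\sum_{i=1}^d\phi(x_i)$. There is $c>0$, depending only on $\phi$, such that*
$$Q_{f_d}(\varepsilon)\ge\tfrac12(c/\varepsilon)^{\lfloor d/2\rfloor}-1,\qquad d\ge2,\quad0<\varepsilon\le c.$$

*Both bounds hold even if $C$ is known to contain exactly one zero.*

*Proof.* **Step 1: the instances.** We hide a small bump, as is customary in lower bounds for global optimization [12]. Let $L$ be a subspace of dimension $k\ge1$ containing no eigenvector of $K$. Take $A,Z,B_0,r,\ell$ from Lemmas 3.4 and 3.5. Note that $A=Z$ on $L$ and $\|Z\|<1/4$.

Let $\varepsilon\le r\ell/24$, put $s=6\varepsilon/\ell$, and fix a unit vector $e_0\in L$. Define
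$$C=\{x\in L:|x|\le r/2\},\qquad Mx=-u-Zx+3\varepsilon e_0+N_L(x).$$
The operator $M$ is maximal monotone because $Z$ is skew-symmetric. By decreasing $r$ beforehand, we may assume that $C$ has diameter at most $1$ in the original coordinates.

A maximal $2s$-separated subset $E$ of $C$ satisfies
$$\#E\ge\Big(\frac r{4s}\Big)^k=\Big(\frac{r\ell}{24\varepsilon}\Big)^k.$$
For $a\in E$, put
$$\Phi_a(x)=-3\varepsilon\Big(1-\frac{|x-a|^2}{s^2}\Big)_+^2e_0,\qquad B_a=B_0+\Phi_a .$$
The mapping $\Phi_a$ is $\ell$-Lipschitz and vanishes outside $U_a=\{x:|x-a|<s\}$. These balls are pairwise disjoint and lie in $\{|x|<r\}$. By Lemma 3.5, each $B_a$ is BISM. For $x\in C$,
$$(B_a+M)x=3\varepsilon e_0+\Phi_a(x)+L^\perp .$$
Hence $a$ is the only zero in $C$.

**Step 2: a correct answer lies in $U_a$.** Suppose that $x\in C$ and that $x^+=Res^f_M(B_a^fx)$ satisfies $|x-x^+|\le\varepsilon$. Both points have norm at most $r$, and
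$$\nabla f(x)-\nabla f(x^+)-Z(x-x^+)-\big(3\varepsilon e_0+\Phi_a(x)\big)\in L^\perp.$$
Projecting onto $L$ gives $|3\varepsilon e_0+\Phi_a(x)|\le2\varepsilon$. So $\Phi_a(x)\ne0$, and $x\in U_a$.

**Step 3: counting.** Fix the random choices of a method limited to $Q$ evaluations, and run it with $B_0$. Its queries and its output meet at most $Q+1$ of the balls $U_a$. For every other $a$, the run with $B_a$ is identical, and it fails by Step 2. For $a$ uniform in $E$, the success probability is therefore at most $(Q+1)/\#E$. Consequently
$$Q\ge\tfrac12\Big(\frac{r\ell}{24\varepsilon}\Big)^k-1.\tag{3.8}$$
Taking $k=\nu(f)$ and undoing the change of variables proves (i).

**Step 4: dependence on the dimension.** Let $t_1,t_2$ be the two given points and put $k=\lfloor d/2\rfloor$. Take $q=(t_1,\dots,t_1)$, and obtain $y$ by replacing its first $k$ coordinates by $t_2$. The change of variables is then a translation and a scalar dilation, and $K$ has two distinct eigenvalues independent of $d$.

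Let $L$ be spanned by $e_i+e_{k+i}$, $1\le i\le k$, where $e_i$ are the coordinate vectors. In (3.5) we have $|\Pi h_i|^2\ge|h_i|^2/2$, and $\|Y\|\le(\kappa_1+\kappa_2)/|\kappa_1-\kappa_2|$. So $c_0$ is independent of $d$. The Hessians of $f_d$ and $f_d^*$ are diagonal, so their local moduli of continuity are also bounded independently of $d$. Hence $r$ and $\ell$ depend only on $\phi$, and (3.8) proves (ii). □

**Theorem 3.7.** *Let $f$ be $C^2$ on $\mathbb R^d=\mathbb R^k\times\mathbb R^{d-k}$, where $0\le k<d$, with $\alpha I\le\nabla^2f\le\beta I$ for some $\beta\ge\alpha>0$. Suppose that $f(x)=f_1(x')+f_2(x'')$ for $x=(x',x'')$, and that either $f_2$ is quadratic or $d-k=1$. Then a deterministic method gives*
$$Q_f(\varepsilon)=O\big(\varepsilon^{-k}\log(1/\varepsilon)\big).$$

*Proof.* Put $\kappa=\beta/\alpha$ and $t=1/(2\beta\kappa)$. Let $z\in C$ be a zero, let $x\in\mathbb R^d$, and write $b=Bz$ and $w=Bx-Bz$.

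**Step 1: an estimate for $B$.** The mapping $\nabla f^*$ is $1/\beta$-strongly monotone, so (1.1) gives
$$\langle w,\tau_b(x)-\tau_b(z)\rangle\ge\langle w,\tau_b(x)-\tau_{b+w}(x)\rangle\ge|w|^2/\beta .$$
The mapping $\tau_b$ is $\kappa$-Lipschitz and acts separately on the two blocks. On the second block it is a translation, or a function of one variable with derivative in $[1/\kappa,\kappa]$. Hence, for some $\lambda\in[1/\kappa,\kappa]$,
$$|\tau_b(x)-\tau_b(z)-\lambda(x-z)|\le2\kappa|x'-z'|.$$
It follows that $\lambda\langle w,x-z\rangle\ge|w|^2/(2\beta)-2\beta\kappa^2|x'-z'|^2$, and therefore
$$t\langle w,x-z\rangle\ge t^2|w|^2-\kappa^2|x'-z'|^2.\tag{3.9}$$

**Step 2: a separating vector.** One evaluation of $B$ gives $\hat x=(I+tM)^{-1}(x-tBx)$. Put $\Delta=x-\hat x$. Since $\Delta/t-Bx\in M\hat x$ and $-Bz\in Mz$, we have $\langle\Delta-tw,x-z-\Delta\rangle\ge0$. Together with (3.9), this yields
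$$\begin{aligned}\langle\Delta,x-z\rangle&\ge|\Delta|^2-t|w||\Delta|+t^2|w|^2-\kappa^2|x'-z'|^2\\&\ge\tfrac34|\Delta|^2-\kappa^2|x'-z'|^2.\end{aligned}\tag{3.10}$$
Also $\nabla f(x)-\nabla f(Rx)-Bx\in M(Rx)$. Monotonicity of $M$ at $Rx$ and $\hat x$ gives $\alpha|Rx-\hat x|\le(\beta+1/t)|\Delta|$. Thus
$$|x-Rx|\le c_1|\Delta|,\qquad c_1=1+(\beta+1/t)/\alpha.$$
It suffices to find $x\in C$ with $|\Delta|\le\eta:=\varepsilon/c_1$. We may assume that $\eta<1$.

**Step 3: the search.** Tile $\mathbb R^k$ by closed cubes $\Gamma$ of diameter $\eta/(2\kappa)$. Only $O(\varepsilon^{-k})$ of the convex sets $C_\Gamma=\{x\in C:x'\in\Gamma\}$ are nonempty. If $k=0$, use the single set $C$.

On each of them we run the centre of gravity method [12], measuring volume in the affine hull of $C_\Gamma$. Start with $P=C_\Gamma$ and query the centroid $x$ of $P$. Return $x$ if $|\Delta|\le\eta$. Otherwise replace $P$ by
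$$\{\zeta\in P:\langle\Delta,x-\zeta\rangle\ge\eta|\Delta|/4\}$$
and repeat. Abandon $C_\Gamma$ if the volume becomes zero or the number of cuts exceeds $3d\log(4/\eta)$.

Consider a set $C_\Gamma$ containing $z$. At each cut, (3.10) gives $\langle\Delta,x-z\rangle\ge\eta|\Delta|/2>0$. Since $C$ has diameter at most $1$, the set $z+\frac\eta4(C_\Gamma-z)$ survives every cut. After $n$ cuts, Lemma 2.4 gives $(\eta/4)^d\le(2/3)^n$, so $n\le3d\log(4/\eta)$. This set is therefore never abandoned, and the method returns a correct point. □

**Corollary 3.8.** *Let $d\ge2$, and let $f$ be $C^2$ on $\mathbb R^d$ with $\alpha I\le\nabla^2f\le\beta I$, $\alpha>0$.*

(i) *If $f$ is quadratic, then $Q_f(\varepsilon)=O(\log(1/\varepsilon))$. Otherwise $Q_f(\varepsilon)\ge c/\varepsilon$ for some $c>0$ and all small $\varepsilon$.*

(ii) *Let $f(x)=\sum_i\phi_i(x_i)$, where exactly $m\ge1$ of the $\phi_i$ are not quadratic. Put $k=\min\{m,d-1\}$. There are $c,c'>0$ such that, for all small $\varepsilon$,*
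$$c\,\varepsilon^{-k}\le Q_f(\varepsilon)\le c'\varepsilon^{-k}\log(1/\varepsilon).$$

*Proof.* (i) If $\nu(f)=0$, all Hessians are proportional, so every $D\tau_b(x)$ is a scalar matrix. Integration along segments and Lemma 3.2 show that $f$ is quadratic. Now apply Theorems 3.6 and 3.7.

(ii) For each nonquadratic $\phi_i$, the ratios $\phi_i''(x_i)/\phi_i''(y_i)$ fill a nondegenerate interval. These $m$ ratios can be chosen distinct and different from $1$, while the other ratios equal $1$. Hence $\nu(f)=k$, and both theorems apply with this $k$. □

**Corollary 3.9.** *Let $d\ge2$, $1<p<\infty$ and $p\ne2$. For $f=\frac1p\|\cdot\|_p^p$ and for $f=\frac12\|\cdot\|_p^2$ on $\mathbb R^d$, we have $\nu(f)=d-1$. Hence $Q_f(\varepsilon)\ge c\,\varepsilon^{-(d-1)}$ for some $c>0$ and all small $\varepsilon$.*

*Proof.* Points without zero coordinates are regular. Let $H_x=\operatorname{diag}(|x_i|^{p-2})$. The first Hessian is $(p-1)H_x$. By the Cauchy–Schwarz inequality, the second lies between $\|x\|_p^{2-p}H_x$ and $(p-1)\|x\|_p^{2-p}H_x$. Take $y=(1,\dots,1)$ and $x=(1,t,\dots,t^{d-1})$ with $t$ large. By the minimax principle, the eigenvalues of $\nabla^2f(y)^{-1}\nabla^2f(x)$ are distinct. □

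## 4. Application to Variational Inequality Problems

When $M$ is an affine monotone mapping plus a normal cone, (1.2) is a variational inequality. The operators $B_a$ in Theorem 3.6 are not monotone, so one might hope to restore convergence by also assuming monotonicity. The next theorem rules this out when $\nu(f)\ge2$. It places the classical example of an outward spiralling forward step inside a BISM operator.

**Theorem 4.1.** *Let $f$ be admissible on $\mathbb R^d$ with $\nu(f)\ge2$, and let $0<\gamma\le1$. There are a BISM operator $B$ satisfying (3.6), a vector $u$ and a compact convex set $D$ such that, with $M=-u+N_D$:*

- (i) *$B+M$ has a unique zero $q$;*
- (ii) *for every $x_1$ in a nonempty open set, the sequence (3.1) with $N=1$, $v=q$ and $\sigma_n=0$ does not converge to $q$.*

*Assertion (ii) holds for all $\delta_{n,1}=1-\delta_{n,0}\in[\gamma,1]$ and all $\mu_n\in[0,1)$ with $\mu_n\to0$. In particular, it holds for $x_{n+1}=Rx_n$.*

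*Proof.* Use the normalization of Section 3, and apply Lemma 3.4 with $\dim L=2$. Then $P_LA|_L=\omega J$, where $\omega>0$ and $J$ is a rotation of $L$ through a right angle. Choose $0<\eta\le1/40$ so small that $A_\eta=A+\eta I$ satisfies (3.4), with a smaller $c_0$, and
$$\varrho:=\sqrt{1+\gamma^2\omega^2}-6\eta>1.$$
Since $\langle A_\eta h,h\rangle\ge\eta|h|^2$, Lemma 3.5 gives a BISM operator $B$ that satisfies (3.6) and equals $u+A_\eta x$ near $0$. Let $D=\{x\in L:|x|\le r\}$, where $r$ will be decreased below. The origin is a zero, and it is unique by (3.6).

Let $\xi=\nabla f(x)$ with $|\xi|\le2r$, and put $x^+=Rx\in D$. For small $r$,
$$\xi-A_\eta x-\nabla f(x^+)\in N_D(x^+).$$
Recall that $\nabla f(z)=z+o(|z|)$. Testing this inclusion against $0\in D$ gives $|x^+|\le2|\xi|$ for small $r$. The inclusion also says that $x^+=P_D(\xi-A_\eta x+x^+-\nabla f(x^+))$. As $P_D$ is nonexpansive, we can fix $r$ so that
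$$|\nabla f(Rx)-P_D(\xi-A\xi)|\le2\eta|\xi|,\qquad|\nabla f(Rx)|\le2r\tag{4.1}$$
whenever $|\xi|\le2r$.

Write $\xi=a+b$ with $a\in L$ and $b\in L^\perp$, and consider
$$\Sigma=\{\xi:0<|\xi|\le2r,\ |b|\le12\eta|a|\}.$$
For $\xi\in\Sigma$, both $|Ab|$ and the error $2\eta|\xi|$ in (4.1) are at most $3\eta|a|$. Moreover,
$$P_D(\xi-A\xi)=s\,(a-\omega Ja-P_LAb)$$
for some $s\in[2/5,1]$, with $s=1$ if $|\xi|\le r/2$.

For $\delta\in[\gamma,1]$, decompose $(1-\delta)\xi+\delta\nabla f(Rx)=a^++b^+$ in the same way. Then
$$|a^+|\ge\Big(\sqrt{(1-\delta+\delta s)^2+(\delta s\omega)^2}-6\delta\eta\Big)|a|\ge\big(1-\tfrac34\delta\big)|a|,$$
$$|b^+|\le\big(12\eta(1-\delta)+3\delta\eta\big)|a|=12\eta\big(1-\tfrac34\delta\big)|a|.$$
With (4.1), these show that $a^++b^+\in\Sigma$. They also give $|a^+|\ge\varrho|a|$ when $|\xi|\le r/2$.

The anchoring step multiplies this vector by $1-\mu_n>0$, which preserves $\Sigma$. So if $\nabla f(x_1)$ is an interior point of $\Sigma$, every $\nabla f(x_n)=a_n+b_n$ lies in $\Sigma$. If $x_n\to0$, then for all large $n$,
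$$|a_{n+1}|\ge(1-\mu_n)\varrho|a_n|\ge|a_n|>0,$$
which is a contradiction. □

In Theorem 3.6, the set $C$ is an extra constraint on the zero. The next result dispenses with it, for deterministic methods, at the price of one power of $\varepsilon$.

**Theorem 4.2.** *Let $f$ be admissible on $\mathbb R^d$ with $\nu(f)\ge2$. There is a fixed maximal monotone $M$ with compact convex domain such that, with $C=\operatorname{dom}M$, every deterministic method for the task of Definition 2.7 needs at least $c\,\varepsilon^{-(\nu(f)-1)}$ evaluations, for some $c>0$ and all small $\varepsilon$.*

*Proof.* Take $L,Z,B_0,r,\ell$ as in Theorem 3.6, with $\dim L=\nu(f)$. Let $C$ be a cube in $L\cap\{|x|\le r/2\}$, and put $M=-u-Z+N_C$. Fix a Lipschitz function $\psi$ that equals $1$ on $C$ and vanishes for $|x|\ge r$. For a $\Lambda$-Lipschitz mapping $S:C\to C$, with $\Lambda$ as in Lemma 2.5, define
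$$Bx=B_0x+t\,\psi(x)\big(P_Cx-SP_Cx\big).$$
By Lemma 3.5, $B$ is BISM for a small $t\in(0,1)$ independent of $S$. An evaluation of $B$ costs one evaluation of $S$. Every fixed point of $S$ is a zero of $B+M$, and one exists by Brouwer's theorem.

Suppose that $x\in C$ and $|x-Rx|\le\varepsilon$. Then
$$\nabla f(x)-\nabla f(Rx)-Z(x-Rx)+t(Sx-x)\in N_C(Rx).$$
Pairing with $Sx-Rx$ gives $t|Sx-Rx|\le(2+t)\varepsilon$, so $|Sx-x|\le4\varepsilon/t$. After rescaling the cube, Lemma 2.5 gives the result. □

**Remark 4.3.** These results relate to earlier work as follows.

(i) By Remark 3.1 and Theorem 3.3, both Lemma 2.7 and Theorem 3.4 of [1] are false for every nonquadratic admissible $f$ when $\dim X\ge2$. If $X$ is not isomorphic to a Hilbert space, this covers every admissible $f$. The positive part of Theorem 3.3 concerns only the scheme (3.1).

(ii) If $Bq=0$ and $0\in Mq$, both factors of $R$ are Bregman firmly nonexpansive and fix $q$. Then (1.3) holds at $q$ for every admissible $f$. Results on common zeros of the individual operators are therefore unaffected. So are the results of [6], whose hypotheses are different.

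(iii) For $f=\frac12|\cdot|^2$, the mapping $R$ is averaged [3], so iterating $P_C\circ R$ gives $Q_f(\varepsilon)=O(\varepsilon^{-2})$ independently of $d$. By Theorem 3.6(ii), any nonconstant continuous positive $\phi''$, however close to a constant, makes the cost for $f_d$ exponential in $d$ at some fixed accuracy depending on $\phi$.

## 5. Numerical Example

**Example 5.1.** Let $X=\mathbb R^2$, $f(x)=\frac14(x_1^4+x_2^4)$ and
$$Bx=\tfrac12(x_1^3-x_2^3)\,(1,-1).$$
Then $\nabla f(x)-Bx=\frac12(x_1^3+x_2^3)(1,1)$, so $B^f$ takes its values on the diagonal. The values of $B$ are orthogonal to the diagonal, and (1.1) holds with equality.

Let $E$ be the line of points $x(t)=(2t,t+1)$, and put $M=(0,\frac12)+N_E$. Pairing with the direction $(2,1)$ shows that $x(t)$ is a zero of $B+M$ exactly when
$$t\,(7t^2-3t-3)=0.$$
The solution set thus consists of three points, given by $t=0$ and $t=(3\pm\sqrt{93})/14$.

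Furthermore, $Rx(t)=x(s)$, where
$$16s^3+(s+1)^3=12t^3+\tfrac32(t+1)^3-\tfrac12 .$$
For $t=\frac12$ the right side is $97/16$. The left side is increasing and equals $86/16$ at $s=\frac12$. Hence $s>\frac12$; numerically, $s\approx0.535$. For the zero $q=(0,1)$ and the point $x=x(\frac12)$, we obtain
$$D_f(q,x)\approx1.42,\qquad D_f(q,Rx)\approx1.78,$$
in violation of (1.3).

## 6. Conclusion

In dimension at least two, the scheme (3.1) solves all consistent finite families of Bregman inverse strongly monotone inclusions exactly when the admissible function $f$ is quadratic. In $\mathbb R^d$, a positive rank $\nu(f)$ gives a lower bound for every method in the model of Definition 2.7. It is the exact exponent for separable $C^2$ functions with two-sided Hessian bounds. We have not determined whether the logarithm in Corollary 3.8(ii) is necessary, or the exact exponent for general nonseparable functions.
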